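# Finding Everything within Random Binary Networks: A Proof without Gadgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sreenivasan et al. (2022) showed that a random ReLU network with $\{\pm1\}$ weights and a scaled last layer can be pruned to approximate every target network that is polylogarithmically narrower and shallower. Their proof assembles a deterministic network from gadgets and then locates a copy of it inside the random one. We give a short, self-contained proof that needs neither step. The subset sums of $1,2,4,\dots,2^t,2^t,\dots,2^t$ form an interval of integers *whatever signs the terms are given*. Pruning can therefore use the random signs as they come, and each layer doubles the range of integer weights available to the next. The argument also removes a logarithmic factor from the width.

## 1 Introduction

Pruning is usually applied to a trained network. The Lottery Ticket Hypothesis (LTH) of Frankle and Carbin (2019) says that good sparse networks can be picked out before training. The experiments of Ramanujan et al. (2020) indicate that they need not be trained at all. This claim, the Strong LTH, leads to a question about expressivity:

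> *How large must a random network be for its subnetworks to approximate every network of width $d$ and depth $l$?*

For continuous random weights, Malach et al. (2020) gave a polynomial bound. Orseau et al. (2020) and Pensia et al. (2020) made the dependence on the error $\varepsilon$ logarithmic, the latter through the random subset sum theorem of Lueker (1998). Kumar and Natale (2025, 2026) carried that approach over to discrete weights. Their random weights need more bits as the accuracy increases, so their theorems do not cover $\{\pm1\}$ weights.

For binary weights, Diffenderfer and Kailkhura (2021) obtained a polynomial bound, and Sreenivasan et al. (2022) a polylogarithmic one. The only proof of the latter that we know of is the original, which has three stages.

1. Round the target and rescale it to an integer network.
2. Design a deterministic binary network that can be pruned to any such integer network. Chains of diamond-shaped gadgets produce the powers of two. They are mirrored to handle signs, and then combined into a weight, a neuron, a layer and a network (Lemmas 3–6 there).
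3. Widen the random network by another logarithmic factor and find the designed network inside it (Lemma 7 there).

**Our Contributions:** We keep the first stage and replace the other two by one induction, carried out directly on the random network. There is no gadget to design and no subnetwork to search for. All we ask of the randomness is that each neuron has enough incoming weights of both signs.

**Theorem 1 (informal).** *With probability at least $1-\delta$, a random $\{\pm1\}$ network of depth $O(l\log\frac{dl}{\varepsilon})$ and width $O(d\log\frac{dl}{\varepsilon\delta})$, with a scaled last layer, contains an $\varepsilon$-approximation of every normalized ReLU network of depth $l$ and width $d$.*

The two logarithms that are multiplied in the earlier width bound are now added. The width thus has the same order as in the result of Pensia et al. for continuous weights (Table 1).

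| Reference | Width | Depth | Weights |
|---|---|---|---|
| Pensia et al. (2020) | $O(d\log\frac{dl}{\varepsilon\delta})$ | $2l$ | real |
| Diffenderfer and Kailkhura (2021) | $O(\frac{ld^{3/2}}{\varepsilon}+ld\log\frac{ld}{\delta})$ | $2l$ | scaled binary |
| Sreenivasan et al. (2022) | $O(d\log^2\frac{dl}{\varepsilon\delta})$ | $O(l\log\frac{dl}{\varepsilon})$ | $\pm1$, last layer scaled |
| **Theorem 1** | $O(d\log\frac{dl}{\varepsilon\delta})$ | $O(l\log\frac{dl}{\varepsilon})$ | $\pm1$, last layer scaled |

*Table 1: Sizes that suffice for error $\varepsilon$ with probability $1-\delta$.*

Several ingredients are borrowed. The rounding and rescaling are those of Sreenivasan et al., who, like Orseau et al., build weights from powers of two. The use of $x=\sigma(x)-\sigma(-x)$ follows Malach et al. Dedicating hidden neurons to one input and sharing them among all outputs follows Pensia et al. Burkholz (2022) lets the subset sums of one layer serve as the summands of the next, for continuous weights. The interval property is a signed form of the classical criterion of Brown (1961) for complete sequences. Our contribution is to iterate that property across layers, so that a single step both creates the powers of two and forms the target weights.

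## 2 Preliminaries and Problem Setup

We write $\sigma(z)=\max\{z,0\}$, applied coordinatewise, and $[k]=\{1,\dots,k\}$. Logarithms are in base 2. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|A\|_{\max}$ is the largest absolute value of an entry of $A$.

Fix dimensions $d_0,\dots,d_l$ and let $d=\max_i d_i$. The class $\mathcal F$ of targets consists of all networks

$$f(x)=\sigma(W_l\,\sigma(W_{l-1}\cdots\sigma(W_1x))),\qquad W_i\in\mathbb R^{d_i\times d_{i-1}},\quad\|W_i\|\le1 .$$

The *random binary network with parameters $(n,m)$* is a composition of $l$ *blocks*. Block $i$ is a fully connected ReLU network without biases. It has $d_{i-1}$ inputs, $n$ hidden layers of width $md_{i-1}$, and $d_i$ outputs. All weights are independent and uniform on $\{\pm1\}$. With the last layer scaled by $\varepsilon'>0$, the network computes

$$g(x)=\sigma(\varepsilon'B_{l'}\,\sigma(B_{l'-1}\cdots\sigma(B_1x))),\qquad l'=l(n+1).$$

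A *pruning* $\tilde g$ of $g$ is obtained by deleting edges, that is, by multiplying each $B_k$ entrywise by a $0/1$ mask.

## 3 Strong Lottery Tickets by Interval Doubling

### 3.1 Main Result

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$ and $p=d^2l/\varepsilon$. Let $g$ be the random binary network with*

$$n=\lceil\log p\rceil,\qquad m\ge80\log(2p/\delta),\qquad\varepsilon'=p^{-l}.$$

*With probability at least $1-\delta$, every $f\in\mathcal F$ admits a pruning $\tilde g$ of $g$ with*

$$\max_{\|x\|\le1}\|f(x)-\tilde g(x)\|\le\varepsilon .$$

**Remark 1.** This contains Theorem 1 of Sreenivasan et al. (2022), including the layerwise dimensions in their Remark 1. The target class, the scale $\varepsilon'=(\varepsilon/d^2l)^l$, the depth $\Theta(l\log p)$ and the uniformity over $\mathcal F$ are the same. Their width factor has the order of

$$\log p\cdot\log\frac{dl\log^2p}{\delta}\ \ge\ \log p\cdot\Big(2+\log\frac1\delta\Big)\ \ge\ \log\frac{2p}{\delta},$$

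so it is an admissible order for $m$. Here $\log p$ is read as at least 2, as usual inside $\Theta(\cdot)$. For $\varepsilon\ge1$ one can delete every edge, since $\|f(x)\|\le1$ on the unit ball.

### 3.2 Proof of Theorem 1

Section 3.2.1 passes to integer weights. Section 3.2.2 shows that a block with enough weights of both signs can be pruned to any integer layer. Section 3.2.3 checks that random blocks have this property.

#### 3.2.1 Integer weights are sufficient

**Lemma 1.** *Let $f\in\mathcal F$, and obtain $A_i$ by rounding each entry of $pW_i$ to a nearest integer. Then $\|A_i\|_{\max}\le2^n$, and the network*

$$\hat f(x)=\sigma(p^{-l}A_l\,\sigma(A_{l-1}\cdots\sigma(A_1x)))$$

*satisfies $\|f(x)-\hat f(x)\|\le\varepsilon$ whenever $\|x\|\le1$.*

*Proof.* The entries of $pW_i$ lie in $[-2^n,2^n]$, hence so do their roundings. Bounding the spectral norm by the Frobenius norm gives $\|A_i/p-W_i\|\le d/(2p)\le\eta$, where $\eta=\varepsilon/(2l)$.

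Put $y_0=z_0=x$, $y_i=\sigma(W_iy_{i-1})$ and $z_i=\sigma(A_iz_{i-1}/p)$. Then $y_l=f(x)$, and $z_l=\hat f(x)$ by positive homogeneity of $\sigma$. Since $\sigma$ is 1-Lipschitz, $\|A_i/p\|\le1+\eta$ and $\|y_{i-1}\|\le1$, we have

$$\|z_i-y_i\|\le(1+\eta)\|z_{i-1}-y_{i-1}\|+\eta .$$

Hence $\|z_l-y_l\|\le(1+\eta)^l-1\le e^{\varepsilon/2}-1\le\varepsilon$. ∎

#### 3.2.2 Balanced signs are sufficient

Pruning the edges into a neuron selects a subset sum of its signed inputs. The next lemma says that summands of size up to $2^{t-1}$ yield every integer of size up to $2^t$.

**Lemma 2.** *Let $t\in[n]$ and $c_r=\min\{2^{r-1},2^{t-1}\}$. Suppose each sign occurs more than $n$ times among $b_1,\dots,b_N\in\{\pm1\}$. Then every integer $w$ with $|w|\le2^t$ is a subset sum of $b_1c_1,\dots,b_Nc_N$.*

*Proof.* The subset sums of the first $r$ terms form an interval of $1+c_1+\dots+c_r$ consecutive integers. This holds for $r=0$. Including term $r$ joins the previous interval to its translate by $\pm c_r$, and no gap appears because $c_r\le1+c_1+\dots+c_{r-1}$.

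At most $n-1$ terms have $c_r<2^{t-1}$, so each of $2^{t-1}$ and $-2^{t-1}$ occurs at least twice. The final interval therefore contains $2^t$ and $-2^t$. ∎

Now consider one block, with input $x\in\mathbb R^a$. Label the neurons of each hidden layer by the pairs $(j,k)\in[a]\times[m]$. For $j\in[a]$ and $s\in\{\pm1\}$, define the *group*

$$G_{j,s}=\{(j,k):\text{ the edge from }x_j\text{ to neuron }(j,k)\text{ of the first hidden layer has weight }s\}.$$

These $2a$ groups partition the labels. We use the same partition in every hidden layer, and order each group by $k$.

Call the block **balanced** if every neuron after the first hidden layer, outputs included, has more than $n$ incoming weights of each sign from each group of the preceding layer. This condition does not involve the target.

**Lemma 3.** *For every integer matrix $A$ of matching dimensions with $\|A\|_{\max}\le2^n$, a balanced block can be pruned so that its output neurons receive exactly $Ax$, for all $x\in\mathbb R^a$.*

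*Proof.* We prune the hidden layers $t=1,\dots,n$ in turn so that

$$\text{the $r$-th neuron of $G_{j,s}$ in layer $t$ outputs }\ \min\{2^{r-1},2^{t-1}\}\,\sigma(sx_j).\tag{1}$$

For $t=1$, let neuron $(j,k)$ keep only its edge from $x_j$.

Suppose (1) holds for $t$. By Lemma 2, any neuron of the next layer can prune its edges from $G_{j,s}$ so that they contribute $w\,\sigma(sx_j)$, for any integer $|w|\le2^t$. We may choose $w$ separately for each neuron and each group, since the edge sets involved are disjoint.

If $t<n$, the $r$-th neuron of each group takes $w=\min\{2^{r-1},2^t\}$ from its own group and $w=0$ from the others. Its input is nonnegative and passes through $\sigma$ unchanged. This gives (1) for $t+1$.

If $t=n$, output neuron $h$ takes $w=sA_{hj}$ from each $G_{j,s}$. It receives

$$\sum_j A_{hj}\big(\sigma(x_j)-\sigma(-x_j)\big)=(Ax)_h .\qquad∎$$

#### 3.2.3 Completing the proof

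Fix a block, a neuron after its first hidden layer, a pair $(j,s)$ and a sign $b$. Let $X$ count the weights equal to $b$ that enter this neuron from $G_{j,s}$. A label $(j,k)$ is counted exactly when two independent signs take the values $s$ and $b$. Different $k$ involve different edges, so $X\sim\mathrm{Bin}(m,1/4)$. By Markov's inequality,

$$\Pr[X\le n]\le2^n\,\mathbb E\,2^{-X}=2^n(7/8)^m .$$

There are at most $lnmd$ such neurons, each with at most $2d$ groups and 2 signs. Using $d^2l\le p$ and $n\le2^n\le2p$, we get

$$\Pr[\text{some block is not balanced}]\le4d^2l\,nm\,2^n(7/8)^m\le16p^3\,2^{-m/12}\le\delta.\tag{2}$$

The middle step also uses $(7/8)^6<1/2$ and $m\le2^{m/12}$, valid for $m\ge80$. The last step uses $2^{-m/12}\le(\delta/(2p))^4$.

Suppose all blocks are balanced, and let $f\in\mathcal F$ be arbitrary. Take $A_1,\dots,A_l$ from Lemma 1. By Lemma 3, block $i$ can be pruned to compute $x\mapsto\sigma(A_ix)$. With the last layer scaled by $p^{-l}$, the pruned network is exactly $\hat f$, which is within $\varepsilon$ of $f$ on the unit ball. This proves Theorem 1. ∎

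### 3.3 Exact representation and classification

Rounding is the only source of error. We therefore also recover the exact representation of integer networks (Sreenivasan et al., 2022, Theorem 2), again with a smaller width.

**Corollary 1.** *Let $R\ge2$ and $\delta\in(0,1)$. Let $g$ be the random binary network with $n=\lceil\log R\rceil$, $m\ge80\log(2d^2lR/\delta)$ and $\varepsilon'=1$. With probability at least $1-\delta$, every network $\sigma(A_l\cdots\sigma(A_1x))$ with $A_i\in\mathbb Z^{d_i\times d_{i-1}}$ and $\|A_i\|_{\max}\le R$ equals a pruning of $g$ on all of $\mathbb R^{d_0}$. The same holds if the last $\sigma$ in both networks is replaced by $\operatorname{sign}$.*

*Proof.* The inequalities $d^2l\le p$ and $2^n\le2p$ hold with $p=d^2lR$, so (2) applies. Now use Lemma 3 in each block. It prescribes the values received by the output neurons, so the final activation plays no role. ∎

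A classifier with finite-precision weights is unchanged when each weight matrix is multiplied by a positive common denominator. Corollary 1 thus covers these classifiers with no scaled layer.

## 4 Conclusion

The Strong LTH for binary networks follows from rounding, one induction on layers and a binomial tail bound. No prescribed sign pattern has to be found, because changing the signs of the summands moves their interval of subset sums without opening a gap. Every network made of balanced blocks contains all the targets, and only the last mask in each block depends on the target.

## References

Brown, J. L., Jr. (1961). Note on complete sequences of integers. *American Mathematical Monthly*, 68:557–560.

Burkholz, R. (2022). Most activation functions can win the lottery without excessive depth. *NeurIPS*. arXiv:2205.02321.

Diffenderfer, J. and Kailkhura, B. (2021). Multi-prize lottery ticket hypothesis: Finding accurate binary neural networks by pruning a randomly weighted network. arXiv:2103.09377.

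Frankle, J. and Carbin, M. (2019). The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*.

Kumar, A. and Natale, E. (2025). Quantization vs pruning: Insights from the strong lottery ticket hypothesis. arXiv:2508.11020.

Kumar, A. and Natale, E. (2026). A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860.

Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures and Algorithms*, 12:51–62.

Malach, E., Yehudai, G., Shalev-Shwartz, S., and Shamir, O. (2020). Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*, 6682–6691.

Orseau, L., Hutter, M., and Rivasplata, O. (2020). Logarithmic pruning is all you need. *NeurIPS*. arXiv:2006.12156.

Pensia, A., Rajput, S., Nagle, A., Vishwakarma, H., and Papailiopoulos, D. (2020). Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. *NeurIPS*. arXiv:2006.07990.

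Ramanujan, V., Wortsman, M., Kembhavi, A., Farhadi, A., and Rastegari, M. (2020). What's hidden in a randomly weighted neural network? *CVPR*. arXiv:1911.13299.

Sreenivasan, K., Rajput, S., Sohn, J., and Papailiopoulos, D. (2022). Finding nearly everything within random binary networks. *AISTATS*, PMLR 151:3531–3541. Statement numbers refer to the 2021 preprint, *Finding everything within random binary networks*, arXiv:2110.08996.
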